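# Three Mistakes per Outlier: Exact Deterministic Bounds for Online Similarity Prediction, and a Randomized Improvement

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online prediction of noise-free similarity labels generated by a hidden clustering of $n$ items into $k$ clusters. Let $r$ be the number of items outside a largest cluster. Pasteris, Vitale, Gentile and Herbster (2018) proved a mistake bound of $5r$. We give a parameter-free deterministic algorithm that makes at most $3r-k+1$ mistakes and runs in almost constant amortized time per round. We then determine the deterministic minimax number of mistakes exactly. Under the promise $r\le q$, it is $\min\{n-k,\,3q-k+1\}$ for known $k\ge3$, and $\min\{n,3q\}-1$ for unknown $k$. When all cluster sizes are known, we determine it up to a factor $3/2$ and a polylogarithmic additive term. Finally, randomization provably helps: with no restriction on running time, the best coefficient of $r$ in an expected mistake bound lies between $(3+\sqrt5)/2\approx2.618$ and $2.83$.

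## 1. Introduction

A clustering is often observed only through comparisons. A system that removes duplicate records is told whether two records describe the same person. A system that analyzes a social network is told whether two users belong to the same community. In both cases we would like to predict the outcome of the next comparison. When one cluster contains most of the items, the number of wrong predictions should depend only on the remaining items, which we call *outliers*.

Pasteris, Vitale, Gentile and Herbster (2018) showed that this is possible in the mistake bound model with noise-free labels. Suppose there are $n$ items and $k$ clusters, the largest of size $d_k$, so that there are $r=n-d_k$ outliers. Their algorithm OPPA makes at most $5r$ mistakes (their Theorem 1), and every deterministic algorithm can be forced to make $r-k$ mistakes (their Theorem 2). These bounds are always at least a factor of five apart. The lower bound is vacuous when the outliers are singletons.

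In this paper we improve both bounds until they meet. We give a simpler algorithm with mistake bound $3r-k+1$. We show that, for $k\ge3$, the better of this bound and the folklore bound $n-k$ is exactly the deterministic minimax value given $n$, $k$ and an upper bound on $r$. We also obtain the exact value for two clusters and for an unknown number of clusters.

We then consider two stronger kinds of learner. A deterministic learner that knows every cluster size can save at most one third of these mistakes, up to a polylogarithmic term, and for many size sequences it saves nothing. A randomized learner can go below the deterministic optimum: we give one with at most $2.83r$ expected mistakes, though we have no polynomial-time implementation of it. No randomized learner achieves a coefficient below $(3+\sqrt5)/2$.

**Related work.** The closest work is that of Pasteris et al. (2018), and we know of no later improvement of their two online bounds. Similarity prediction is a special case of learning a binary relation (Goldman, Rivest and Schapire, 1993). It has also been treated by matrix methods, which can use side information (Gentile, Herbster and Pasteris, 2013; Herbster, Pasteris and Tse, 2020). Log-determinant regularization removes logarithmic factors from such bounds (Christiano, 2014; Liu, Moridomi, Hatano and Takimoto, 2020). Those results cover more general problems, but do not identify the optimal constants for ours. Exact bounds are known in the different model where the learner chooses the pairs and pays for every query (Liu and Mukherjee, 2022).

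Several of our tools are borrowed. Keeping tagged blocks of items known to be similar comes from OPPA. Marking both ends of a dissimilar pair is the idea behind the classical matching-based approximation of vertex cover. Our two-cluster arguments use the balancing and pairing of components familiar from the majority problem (Saks and Werman, 1991). The randomized algorithm uses exponential weights (Vovk, 1990; Littlestone and Warmuth, 1994). Its way of hedging between the two labels, and the use of fair-coin labels in the lower bound, follow the theory of the randomized Littlestone dimension (Filmus, Hanneke, Mehalel and Moran, 2023).

## 2. Preliminaries and Notation

Let $V=\{1,\dots,n\}$. A *clustering* $\mathcal D=\{D_1,\dots,D_k\}$ is a partition of $V$ into nonempty sets, indexed so that the sizes $d_i=|D_i|$ satisfy $d_1\le\dots\le d_k$. We write
$$s_0=0,\qquad s_i=d_1+\dots+d_i,\qquad r=s_{k-1}=n-d_k .$$
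The label of a pair $(v,w)$ is $1$ ("similar") if $v$ and $w$ lie in the same cluster, and $0$ ("dissimilar") otherwise.

Our algorithms maintain a partition of $V$ into *blocks*. Blocks are merged only after a label $1$, so each block is contained in a cluster. The *Hamming error* $\mathrm{HA}(\hat Y,\mathcal D)$ of a predictor $\hat Y:V^2\to\{0,1\}$ is the number of ordered pairs that it mislabels.

### 2.1. Learning settings

In round $t$ the learner receives a pair $(v_t,w_t)$, predicts a label, and then sees the true label $y_t$. Throughout, all labels are consistent with one clustering $\mathcal D$.

For a class $\mathcal H$ of clusterings, let $\mathrm{opt}(\mathcal H)$ be the smallest worst-case number of mistakes of a deterministic learner that knows $\mathcal D\in\mathcal H$. This equals the Littlestone dimension of $\mathcal H$ (Littlestone, 1988). We consider three settings:

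1. deterministic learners that know at most $k$ and an upper bound on $r$ (Section 3);
2. deterministic learners that know all cluster sizes (Section 4);
3. randomized learners, judged by their expected number of mistakes (Section 5).

Proofs of the theorems are in Appendix A.

## 3. Online Similarity Prediction

The folklore algorithm starts from singleton blocks, predicts $1$ only inside a block, and merges two blocks after each mistake. It makes at most $n-k$ mistakes. Algorithm 1 adds one bit to each block. An unmarked block is presumed to lie in the largest cluster, and nothing is presumed about a marked block.

> **Algorithm 1: Mark and Merge**
>
> **Initialization:** every item is an unmarked singleton block.
>
> **For** $t=1,2,\dots$:
> 1. Let $B$ and $B'$ be the blocks containing $v_t$ and $w_t$.
> 2. Predict $1$ if $B=B'$ or if both blocks are unmarked. Otherwise predict $0$.
> 3. After a mistake with $y_t=0$, mark $B$ and $B'$.
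> 4. After a mistake with $y_t=1$, merge $B$ and $B'$. The union is marked if and only if both were marked.

With a disjoint-set structure, $m$ rounds take $O((n+m)\log^* n)$ time.

**Theorem 1.** *On every sequence labeled by a clustering with $k$ clusters and $r$ outliers, Algorithm 1 makes at most*
$$3r-k+1=\sum_{i<k}(3d_i-1)$$
*mistakes.*

This is at most three fifths of the bound for OPPA, and two fifths of it when the outliers are singletons. The next theorem shows that both the coefficient and the additive term are optimal. Let $\mathcal H(n,q)$ be the class of clusterings of $V$ with $r\le q$, and let $\mathcal H(n,k,q)$ consist of its members with exactly $k$ clusters.

**Theorem 2.**

*(a) If $3\le k\le q+1\le n$, then $\mathrm{opt}(\mathcal H(n,k,q))=\min\{n-k,\ 3q-k+1\}$.*

*(b) If $1\le q\le n-1$, then $\mathrm{opt}(\mathcal H(n,2,q))=\min\{n-2,\ 2q\}$.*

*(c) If $q\ge1$, then $\mathrm{opt}(\mathcal H(n,q))=\min\{n,3q\}-1$.*

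In (a) and (c), it is therefore optimal to run Algorithm 1 or the folklore algorithm, whichever has the smaller guarantee. No other deterministic method saves even one mistake in the worst case. In particular, no deterministic learner has a bound $cr+O(1)$ with $c<3$.

**Randomly drawn sequences.** If pairs are drawn independently and uniformly from $V^2$, the probability of a mistake in round $t$ is the expected Hamming error of the current predictor divided by $n^2$. Summing over $t$, as in the usual online-to-batch conversion, gives the following.

**Corollary 3.** *Run Algorithm 1 on $m$ independent uniform pairs labeled by $\mathcal D$. Let $\hat Y$ be its predictor at the start of a uniformly chosen round. Then $\mathbb E\,\mathrm{HA}(\hat Y,\mathcal D)\le n^2(3r-k+1)/m$.*

## 4. From the Largest Cluster to All Cluster Sizes

The adversary of Theorem 2 chooses the cluster sizes as it plays, whereas the earlier lower bound $r-k$ holds for any prescribed sizes. We now turn to that setting. For $\mathbf d=(d_1,\dots,d_k)$, write $\mathrm{opt}(\mathbf d)$ for the optimal mistake bound of the class of clusterings with exactly these sizes. Theorem 1 and the folklore bound give
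$$\mathrm{opt}(\mathbf d)\le U:=\min\{n-k,\ 3r-k+1\}.$$

**Theorem 4.** *Let $k\ge2$, and set*
$$\sigma=\max\{0,\,2d_{k-1}-r\},\qquad E=(1+\log_2d_{k-1})(2+\log_2d_{k-1}).$$

*(a) $\mathrm{opt}(\mathbf d)\ge\sum_{i=1}^k\min\{d_i-1,\,2s_{i-1}\}$. In particular, $\mathrm{opt}(\mathbf d)=U$ if $d_i\le2s_{i-1}+1$ for all $i<k$.*

*(b) $\mathrm{opt}(\mathbf d)\ge\min\{n-k,\ 3r-k+1-\sigma\}-E$. In particular, $\mathrm{opt}(\mathbf d)\ge U-E$ if $d_{k-1}\le r/2$.*

*(c) $\mathrm{opt}(\mathbf d)\ge\frac23U-E$.*

Since $U\ge d_{k-1}-1$, we have $E=O(\log^2(U+2))$. Thus $U$ is asymptotically exact whenever the second largest cluster contains at most half of the outliers. Part (a) applies, for instance, to $r$ singletons together with a cluster of size at least $2r+1$. There the earlier bounds are $-1$ and $5r$, and the true value is $2r$.

By Theorem 2(b), the factor $2/3$ cannot be increased. Some logarithmic loss in (b) is also necessary. For two clusters of size $n/2$ the minimum in (b) is $n-2$, while the Halving algorithm makes at most $\log_2\binom n{n/2}=n-\frac12\log_2n+O(1)$ mistakes.

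## 5. A Randomized Approach and a Lower Bound

When Algorithm 1 marks two blocks, it forgets that at least one of them consists of outliers. A randomized learner can profit from this information. In Algorithm 2, each block has one of four statuses: *free*, *marked*, *coupled* or *pooled*. Coupled blocks come in disjoint pairs, called *couples*, whose two members are known to be dissimilar. Pooled blocks are the vertices of a graph, the *pool*, whose edges join blocks known to be dissimilar.

Each pooled block $B$ has a weight $\omega_B>0$. The pooled blocks outside $D_k$ form a vertex cover of the pool, which motivates the quantity
$$Z=\sum_{S\text{ vertex cover of the pool}}\ \prod_{B\in S}\omega_B .$$
For the empty pool, $Z=1$. Write $\lg$ for $\log_{5/2}$, and fix
$$\theta=\tfrac25,\qquad \mu=\tfrac38,\qquad \lambda=\tfrac15,\qquad \gamma=\lg\frac1{\lambda\mu}=\lg\frac{40}3<2.83 .$$

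The *standard update* for blocks $B,B'$ and label $y$ has two steps.

1. Move $B$ and $B'$ into the pool if they are not already there. A free block enters as an isolated vertex. A coupled block enters with its partner, joined to it by an edge. Every entering block gets weight $\lambda$.
2. If $y=0$, add the edge $BB'$. If $y=1$, merge $B$ and $B'$ into one vertex of weight $\mu\omega_B\omega_{B'}$, which inherits their edges.

The *factor* of this update is $\theta^{-j}Z_{\rm new}/Z_{\rm old}$, where $j$ is the number of couples moved. Doing nothing has factor $1$. The table below specifies all updates, up to exchanging $B$ and $B'$, together with the remaining factors.

| Case | $B$ | $B'$ | Update if $y=0$ | Update if $y=1$ |
|---|---|---|---|---|
| 1 | marked | any | nothing | absorb $B$ into $B'$, which keeps its status, partner, edges and weight (factor $\theta$) |
| 2 | free | free | make them a couple (factor $\theta$) | nothing |
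| 3 | pooled | pooled | standard | standard |
| 4 | pooled | free | standard | standard |
| 5 | pooled | coupled | standard | standard |
| 6 | coupled | coupled | nothing | standard |
| 7 | coupled | free | standard | merge them into a free block and mark the former partner of $B$ (factor $\theta^{\gamma-2}$) |

> **Algorithm 2: Randomized Pooling**
>
> **Initialization:** every item is a free singleton block.
>
> **For** $t=1,2,\dots$:
> 1. Let $B$ and $B'$ be the blocks containing $v_t$ and $w_t$. If $B=B'$, predict $1$. If they form a couple or are adjacent in the pool, predict $0$. In these cases the round ends.
> 2. Otherwise, compute the factors $\rho_0,\rho_1$ of the two updates in the table. If some $\rho_y>1$, replace that update by doing nothing and set $\rho_y=1$.
> 3. Predict $1$ with probability $p_t=\min\{1,-\lg\rho_0\}$.
> 4. Perform the update for $y_t$, whether or not the prediction was correct.

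**Theorem 5.** *On every sequence labeled by a clustering with $r$ outliers, the expected number of mistakes of Algorithm 2 is at most $\gamma r\le2.83r$.*

Together with Theorem 2(c), this separates randomized from deterministic learners by a constant factor. The algorithm needs neither $k$ nor $r$, but evaluating $Z$ directly takes time exponential in the size of the pool. Our last result limits any further gain.

**Theorem 6.** *Let $c$ and $c_0$ be constants. Suppose that, for every $n$, some randomized learner makes at most $cr+c_0$ expected mistakes on every sequence labeled by any clustering of $n$ items, where $r$ is the number of outliers of that clustering. Then $c\ge(3+\sqrt5)/2$.*

## 6. Conclusions and Open Problems

With noise-free labels, the deterministic cost of an outlier is three mistakes, and Theorem 2 gives the exact minimax values. Randomization lowers the cost to a constant between $2.618$ and $2.83$.

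Three questions remain open: the exact randomized constant; whether a polynomial-time randomized learner can go below $3$; and the leading constant of $\mathrm{opt}(\mathbf d)$ for general sizes in which the second largest cluster contains most of the outliers.

## Appendix A. Proofs

### A.1. Proof of Theorem 1

Assign a value to each block. A marked block has value $1$. An unmarked block has value $0$ if it lies in $D_k$, and value $3$ otherwise. The total value is initially $3r$.

A mistake with $y_t=0$ involves two unmarked blocks in different clusters. At least one lies outside $D_k$, so their combined value falls from at least $3$ to $2$.

A mistake with $y_t=1$ involves two blocks in the same cluster, one of which is marked. The union has the same mark, and hence the same value, as the other block. The total falls by exactly $1$.

Each of $D_1,\dots,D_{k-1}$ always contains a block, and that block has value at least $1$. The total therefore never falls below $k-1$, so there are at most $3r-(k-1)$ mistakes. ∎

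### A.2. Proof of Theorem 2

Here and in A.3, the adversary always gives the label opposite to the prediction, so every round is a mistake. It must finally name a clustering in the class that agrees with all labels. Its strategies work whatever the learner has seen before, so they can be played one after another.

The main strategy distributes items between a set $A$, which will lie in one cluster, and a set $R$ outside that cluster. A *position* $(\alpha,\beta,t)$ has $\alpha+\beta$ *fresh* items, meaning items not yet presented or assigned. Of these, $\alpha$ must go to $A$ and $\beta$ to $R$, and $t$ more mistakes are wanted. The position has

- *type P* if $t\le\alpha-1$ and $t\le2\beta$;
- *type Q* if $t\le\alpha$, $t\le2\beta-1$, and $A$ is already nonempty.

**Lemma 7.** *From a position of type P or Q, the adversary can force at least $t$ mistakes and complete the assignment so that every pair it presents has an endpoint in $A$, and has label $1$ exactly when both endpoints are in $A$.*

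*Proof.* We use induction on $t$. If $t\le0$, fill the remaining places arbitrarily. Let $t\ge1$.

In type P we have $\alpha\ge2$ and $\beta\ge1$. Take fresh items $u,v,x$ and present $(u,v)$.

- On label $1$, put $u,v$ in $A$. The new position $(\alpha-2,\beta,t-1)$ has type Q.
- On label $0$, also present $(u,x)$. If its label is $1$, put $u,x$ in $A$ and $v$ in $R$. Otherwise put $v,x$ in $A$ and $u$ in $R$. The new position $(\alpha-2,\beta-1,t-2)$ has type P.

In type Q we have $\alpha,\beta\ge1$. Present a fresh item $v$ together with an item of $A$.

- On label $1$, put $v$ in $A$. The new position $(\alpha-1,\beta,t-1)$ has type Q.
- On label $0$, put $v$ in $R$. The new position $(\alpha,\beta-1,t-1)$ has type P. ∎

**Lemma 8.** *Given $a+b$ fresh items with $a\ge1$, the adversary can force $\min\{a-1,2b\}$ mistakes and name a set $A$ of $a$ of these items. The labels agree with $A$ being a cluster, however the set $R$ of the other $b$ items is partitioned.*

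*Proof.* The position $(a,b,\min\{a-1,2b\})$ has type P, and Lemma 7 presents no pair inside $R$. ∎

**Part (a).** The upper bound follows from Theorem 1 and the folklore bound. For the lower bound, apply Lemma 8 with $a=n-q$ and $b=q$. Choose $k-1\ge2$ items $o_1,\dots,o_{k-1}$ of $R$ and place them in distinct clusters. For every other $v\in R$, present $(o_1,v)$. Put $v$ with $o_1$ on label $1$, and with $o_2$ on label $0$. The resulting clustering lies in $\mathcal H(n,k,q)$, and the number of mistakes is at least
$$\min\{n-q-1,2q\}+q-k+1=\min\{n-k,\,3q-k+1\}.$$

**Part (b).** For the lower bound, let $g=\min\{n-1,2q+1\}$ and present $(1,2),\dots,(1,g)$. This forces $g-1=\min\{n-2,2q\}$ mistakes. If all labels are $1$, let the clusters be $\{n\}$ and $V\setminus\{n\}$. Otherwise the labels split $\{1,\dots,g\}$ into two nonempty parts, the smaller of size at most $q$. Add all remaining items to the larger part.

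The folklore algorithm gives the upper bound $n-2$. To obtain $2q$, maintain a sign $\pm1$ for every item and a partition of $V$ into *groups*, with two invariants:

- within a group, two items are similar exactly when their signs agree;
- the signs in each group sum to $0$ or $1$.

Start with singleton groups of sign $+1$, and predict $1$ exactly when the signs agree. A mistake must involve two different groups. Flip all signs in the group with the smaller sum, breaking ties arbitrarily, and merge the two groups. The new sum is $0$ or $1$. The presented pair is now labeled correctly, so the first invariant persists because there are only two clusters.

A final group of size $g$ accounts for $g-1$ mistakes and contains at least $(g-1)/2$ items of $D_1$. Hence there are at most $2d_1\le2q$ mistakes.

**Part (c).** The folklore algorithm makes at most $n-1$ mistakes. Algorithm 1 makes none if $k=1$, and at most $3q-1$ otherwise. This proves the upper bound.

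The lower bound strategies end with a common step. Given an item $o$ outside the cluster of $A$, *attaching* an item $v\in R$ means presenting $(o,v)$, putting $v$ with $o$ on label $1$, and making $v$ a singleton on label $0$. Each attachment forces one mistake.

If $n\ge3q+1$, apply Lemma 8 with $a=n-q$ and $b=q$, choose $o\in R$, and attach the rest of $R$. This forces $2q+(q-1)$ mistakes.

Now let $n\le3q$ and put $b=q-1$. We must force $n-1$ mistakes while leaving at most $b+1$ items outside one cluster. Present $(1,2),(1,3),\dots$ until a label $0$ occurs. If none occurs, we are done. Otherwise suppose it occurs at $(1,j+1)$. There have been $j$ mistakes, and $N=n-j-1$ fresh items remain, so we need $N$ more mistakes. Since $N\le3b+2-j$, the following cases are exhaustive.

*Case 1: $N\le3b-1$.* Set $A=\{1,\dots,j\}$, $o=j+1$, $\beta=\min\{b,N\}$ and $\alpha=N-\beta$. If $\alpha=0$, put all fresh items in $R$. Otherwise $\beta=b$ and $\alpha\le2\beta-1$, so $(\alpha,\beta,\alpha)$ has type Q and Lemma 7 forces $\alpha$ mistakes. Attaching $R$ forces $\beta$ more. At most $b+1$ items lie outside $A$.

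*Case 2: $j=1$ and $N\in\{3b,3b+1\}$.* If $N=0$ we are done. Otherwise apply Lemma 8 to the fresh items with $a=N-b$. Since $1\le a\le2b+1$, this forces $a-1$ mistakes. Present $(1,w)$ for some $w\in A$. On label $1$, add item $1$ to $A$ and set $o=2$. On label $0$, add item $2$ to $A$ and set $o=1$. Then attach $R$. This gives $(a-1)+1+b=N$ mistakes, with $b+1$ items outside $A$.

*Case 3: $j=2$ and $N=3b$.* We may assume $b\ge1$. Set items $1,2,3$ aside and add one dummy item to the fresh ones. Starting from the type P position $(2b+1,b,2b)$, make the moves of Lemma 7 as long as $t\ge2$. Every position of type P or Q with $t\ge2$ has $\alpha+\beta\ge4$, so the dummy need never be used. The first move makes $A$ nonempty, and play stops with $t\in\{0,1\}$.

If $t=0$, the last move lowered $t$ by two, so the position has type P and $\alpha\ge1$. Give the dummy a place in $A$, fill the other places, and discard the dummy. Add items $1,2$ to $A$ and attach $R$ to $o=3$. This gives $2b+b=N$ mistakes, with $b+1$ items outside $A$.

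If $t=1$, then $\alpha,\beta\ge1$. Discard the dummy, set aside one real fresh item $x$, and fill all places except one in $A$ and one in $R$. Now $|R|=b-1$. Present $(3,x)$ and then $(x,w)$ for some $w\in A$. All four outcomes are consistent:

| Labels of $(3,x)$ and $(x,w)$ | Added to $A$ | Other clusters formed |
|---|---|---|
| $1,\ 1$ | $3,x$ | $\{1,2\}$ |
| $1,\ 0$ | $1,2$ | $\{3,x\}$ |
| $0,\ 1$ | $1,2,x$ | $\{3\}$ |
| $0,\ 0$ | $1,2$ | $\{3\},\{x\}$ |

Choose $o$ from the last column and attach $R$. This gives $(2b-1)+2+(b-1)=N$ mistakes, with at most $2+(b-1)$ items outside $A$. ∎

### A.3. Proof of Theorem 4

**Part (a).** Apply Lemma 8 with $a=d_k$ and $b=s_{k-1}$. Apply it again inside $R$ with $a=d_{k-1}$ and $b=s_{k-2}$, and continue in this way. This is legitimate because each application leaves the partition of its set $R$ unconstrained. The stated sum follows. Under the condition on the sizes, it equals $\min\{d_k-1,2r\}+r-k+1=U$.

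For the other parts we need one more strategy.

**Lemma 9.** *On $2a$ items, $a\ge1$, the adversary can force at least $2a-2-\log_2a$ mistakes with labels that agree with two clusters of size $a$.*

*Proof.* We use induction on $a$. Split the items into $a$ pairs and present the first $a-1$ of them. Without presenting the last pair, declare it similar or dissimilar so that the number of similar pairs is even, say $2h\le a$.

If $h=0$, place the two items of one pair in different clusters. For each other pair, present one of its items together with an item already placed. Either label is consistent, and the pair contributes one item to each cluster. The total is $2a-2$. This case includes $a=1$.

If $h\ge1$, apply the induction hypothesis to one representative from each similar pair, and let each partner follow its representative. Then place the $a-2h$ dissimilar pairs as above, at one mistake each. The clusters have equal size, and the total is at least
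$$(a-1)+(2h-2-\log_2h)+(a-2h)=2a-3-\log_2h\ge2a-2-\log_2a .\qquad∎$$

**Part (b).** Define
$$L(\mathbf d)=\min\{n-k,\,3r-k+1-\sigma\},\qquad e(\mathbf d)=\sum_{i<k:\ d_i>s_{i-1}}(2+\log_2d_i).$$
Each size in this sum exceeds the total of the earlier ones, so the $j$-th is at least $2^{j-1}$. The sum therefore has at most $1+\log_2d_{k-1}$ terms, and $e(\mathbf d)\le E$. We prove $\mathrm{opt}(\mathbf d)\ge L(\mathbf d)-e(\mathbf d)$ by induction on $k$.

For $k=2$, apply Lemma 9 with $a=r$ and add the unused items to one cluster. This gives
$$\mathrm{opt}(\mathbf d)\ge2r-e(\mathbf d),\tag{1}$$
which suffices because $\sigma=r$ and $L(\mathbf d)\le2r-1$.

Let $k\ge3$. Then $\sigma=\max\{0,d_{k-1}-s_{k-2}\}$. Put
$$\mathbf d'=(d_1,\dots,d_{k-2},\,d_{k-1}-\sigma),$$
and use primes for its parameters. Its last entry is $\min\{d_{k-1},s_{k-2}\}\ge d_{k-2}$, so $\mathbf d'$ is sorted. Moreover $n'=r-\sigma\le2r'$ and $\sigma'\le r'$. Hence
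$$L(\mathbf d')=n'-k'=r-\sigma-k+1 .$$

The adversary plays three phases.

1. If $\sigma>0$, it applies Lemma 9 to $2\sigma$ items.
2. On the other items, it applies Lemma 8 with $a=d_k-\sigma\ge1$ and $b=r-\sigma$.
3. On the resulting set $R$, it plays the strategy for $\mathbf d'$.

One half from the first phase is then added to $A$, and the other half to a cluster of size $d_{k-1}-\sigma$ in $R$. This produces the sizes $\mathbf d$ and agrees with all labels.

If $\sigma>0$, the index $k-1$ contributes at least $2+\log_2\sigma$ to $e(\mathbf d)$. The smaller indices contribute exactly $e(\mathbf d')$. The number of mistakes is therefore at least
$$2\sigma+\min\{d_k-\sigma-1,\,2(r-\sigma)\}+(r-\sigma-k+1)-e(\mathbf d)=L(\mathbf d)-e(\mathbf d).$$

**Part (c).** For $k\ge3$ we have $r-\sigma=n'\ge k-1$, so $L(\mathbf d)\ge\min\{n-k,2r\}$. Using (1) for $k=2$, we obtain in all cases
$$\mathrm{opt}(\mathbf d)\ge\min\{n-k,2r\}-E\ge\tfrac23U-E .\qquad∎$$

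### A.4. Proof of Theorem 5

Let $z_B=0$ if the block $B$ lies in $D_k$, and $z_B=1$ otherwise. Define
$$\Phi=\gamma\sum_{B\text{ free or coupled}}z_B\ +\ \#\{\text{marked blocks}\}\ -\ \#\{\text{couples}\}\ +\ \lg Z\ +\sum_{B\text{ pooled}}z_B\lg\frac1{\mu\omega_B}.$$
Initially $\Phi=\gamma r$.

We always have $\Phi\ge0$. Indeed, each couple contains a block with $z_B=1$, and $\gamma>1$. Also, the pooled blocks with $z_B=1$ form a vertex cover $S^*$, so $Z\ge\prod_{B\in S^*}\omega_B$. The last two terms of $\Phi$ therefore sum to at least $|S^*|\lg(1/\mu)\ge0$.

**Lemma 10.** *If the update for the true label has factor $\rho$, then $\Phi_{\rm new}-\Phi_{\rm old}\le\lg\rho$.*

*Proof.* Consider a standard update. An entering block keeps its term $\gamma z_B$, since $\lg(1/(\mu\lambda))=\gamma$. Merging preserves the last sum in $\Phi$, since the two blocks have the same $z$ and
$$\frac1{\mu\cdot\mu\omega_B\omega_{B'}}=\frac1{\mu\omega_B}\cdot\frac1{\mu\omega_{B'}} .$$
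If $j$ couples are moved, the change is thus $j+\lg(Z_{\rm new}/Z_{\rm old})=\lg\rho$.

The nontrivial updates in Cases 1 and 2 change $\Phi$ by $-1=\lg\theta$.

In Case 7 with label $1$, let $B''$ be the partner of $B$. The three blocks contribute $\gamma(2z_B+z_{B''})-1$ before the update and $\gamma z_B+1$ after it. Since $z_B+z_{B''}\ge1$, the change is at most $2-\gamma=\lg\theta^{\gamma-2}$. ∎

**Lemma 11.** *In every case of the table, $\rho_0\rho_1\le\theta$.*

*Proof.* Replacing a factor larger than $1$ by $1$ only lowers the product, so we consider the original factors. Cases 1 and 2 are immediate.

For the other cases, draw a vertex cover $S$ of the current pool with probability proportional to $\prod_{C\in S}\omega_C$. We use the inequality
$$(u+x)(1-vx)\le\frac{(1+uv)^2}{4v}\qquad(v>0),\tag{2}$$
which follows by maximizing the quadratic in $x$. Vertex covers after a merge correspond to covers before it that contain both merged vertices or neither.

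*Case 3.* Let $x$ be the probability that $S$ contains $B$ or $B'$. Then $\rho_0=x$ and $\rho_1\le1-x+\mu x=1-\frac58x$. By (2), the product is at most $2/5$.

*Case 4.* Let $x=\Pr(B\in S)$. Then
$$\rho_0=(1+\lambda)x+\lambda(1-x)=0.2+x,\qquad \rho_1=1-x+\mu\lambda x=1-0.925x .$$
By (2), the product is at most $1.185^2/3.7<0.38$.

*Case 5.* Let $x=\Pr(B\in S)$. The covers of the entering edge that contain $B'$ have total weight $\lambda(1+\lambda)$, and the remaining cover has weight $\lambda$. Hence
$$\rho_0=\frac{\lambda(1+\lambda)+\lambda x}{\theta}=\frac{1.2+x}2,\qquad
\rho_1=\frac{\lambda(1-x)+\mu\lambda(1+\lambda)x}{\theta}=\frac{1-0.55x}2 .$$
By (2), the product is at most $1.66^2/8.8<0.32$.

*Case 6.* Here $\rho_0=1$. The two couples are distinct, so label $1$ adds a separate three-vertex path to the pool, with weights $\lambda,\mu\lambda^2,\lambda$. Therefore
$$\rho_1=\theta^{-2}\big(\lambda^2+\mu\lambda^2(1+\lambda)^2\big)=0.385 .$$

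*Case 7.* Label $0$ adds a separate three-vertex path with all weights $\lambda$. Therefore
$$\rho_0=\theta^{-1}\big(\lambda^2+\lambda(1+\lambda)^2\big)=0.82,\qquad \rho_1=\theta^{\gamma-2}=\frac{\lambda\mu}{\theta^2}=\frac{15}{32},$$
and the product is less than $0.385$. ∎

We can now finish the proof. The state of Algorithm 2 depends only on the examples and not on its random predictions. Rounds that end in Step 1 cause no mistake and no change of state.

In any other round, if $y_t=0$, the probability of a mistake is $p_t\le-\lg\rho_0$. If $y_t=1$, it is
$$1-p_t=\max\{0,\,1+\lg\rho_0\}\le-\lg\rho_1,$$
by Lemma 11 and $\rho_1\le1$. By Lemma 10, the probability of a mistake is thus at most the decrease of $\Phi$ in that round. Since $\Phi$ starts at $\gamma r$ and stays nonnegative, summing over the rounds proves the theorem. ∎

### A.5. Proof of Theorem 6

Increasing $c$ preserves the hypothesis, so we may assume $c\ge1$. Fix integers $T\ge1$ and $J\ge2$, let $n=2T+J+2$, and reserve $J$ items. We construct a random sequence, independent of the learner, in which each label is a new fair coin. Every round that takes place is then a mistake with conditional probability $1/2$.

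**First phase.** Maintain sets $A,R$, initially empty, and a stack, initially holding one fresh unreserved item. In each of $T$ rounds, present the top item $u$ with a fresh unreserved item $v$.

- On label $0$, push $v$, and call $u$ its *parent*.
- On label $1$, pop $u$ and put $u,v$ in $A$. If the stack is nonempty, pop one more item and put it in $R$. If the stack is now empty, push a fresh unreserved item.

This uses at most $2T+1$ items. At the end, move the contents of the stack to $R$, and all unused unreserved items to $A$.

Every similar pair lies in $A$. Every dissimilar pair consists of an item and its parent. If that item enters $A$, its parent lies directly beneath it and enters $R$. So no dissimilar pair lies in $A$.

**Second phase.** Make $A$ a cluster, and place the reserved items in $J$ further distinct clusters. Process the items $v\in R$ in the order in which they were pushed. Choose $J-1$ reserved items, none of them in the cluster of the parent of $v$ if it has one. Present $v$ with these items in turn, stopping at the first label $1$, and put $v$ in the corresponding cluster. If all $J-1$ labels are $0$, make $v$ a singleton.

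Each item is thereby separated from its parent, so the final clustering agrees with every label. It has $r\le|R|+J$. Put $\varepsilon=2^{1-J}$. Each item of $R$ takes $2(1-\varepsilon)$ rounds in expectation, so the hypothesis gives
$$\frac T2+(1-\varepsilon)\,\mathbb E|R|\ \le\ c\,(\mathbb E|R|+J)+c_0 .\tag{3}$$

**The size of $R$.** Let $X_t+1$ be the height of the stack after $t$ rounds. Then $X_0=0$, and $X_{t+1}$ equals $X_t+1$ or $\max\{X_t-2,0\}$, each with probability $1/2$. Let $\xi=(\sqrt5-1)/2$, which satisfies $1+\xi^3=2\xi$.

We claim that $\Pr(X_t\ge j)\le\xi^j$ for all $t,j\ge0$. This is clear if $t=0$ or $j=0$. For $j\ge1$, induction on $t$ gives
$$\Pr(X_{t+1}\ge j)=\tfrac12\Pr(X_t\ge j-1)+\tfrac12\Pr(X_t\ge j+2)\le\tfrac12\xi^{j-1}(1+\xi^3)=\xi^j .$$

Round $t+1$ adds an item to $R$ exactly when $X_t\ge1$ and the label is $1$. This has probability at most $\xi/2$. The final stack has expected height at most $1/(1-\xi)<3$. Hence $\mathbb E|R|\le\xi T/2+3$, and (3) yields
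$$\frac T2\le(c-1+\varepsilon)\Big(\frac{\xi T}2+3\Big)+cJ+c_0 .$$
Divide by $T$, let $T\to\infty$, and then let $J\to\infty$. We obtain $(c-1)\xi\ge1$, that is,
$$c\ge1+\frac1\xi=\frac{3+\sqrt5}2 .\qquad∎$$
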